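# A Trichotomy for the Heavy Regularisation Limit of Kernel Machines with Applications in Recursive Feature Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedo, Sanderson and Kowalczyk proved that, for two quadratic losses, the rescaled weight vector of a kernel machine with a free bias converges to a multiple of the difference of the class centroids as the regularisation constant $C \to 0$. Other work covers the hinge loss, and smooth convex losses without a bias. In this paper we calculate the limit without assuming convexity or smoothness, for a class of losses which includes the hinge, logistic, sigmoid and ramp losses. We give a necessary and sufficient condition for the limit to be the centroid classifier on every training set, and show that it can fail in exactly two ways. In the first, the limit encodes arbitrary box constrained least squares problems. In the second, it is NP-hard to compute. Recursion in feature elimination is redundant on all data only in the centroid case. For every convex loss we also bound the error at each $C>0$, independently of the dimension and the sample size, and show that the resulting rate is optimal for that loss.

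## 1 Introduction

*Recursive Feature Elimination* (RFE) [1] alternates between training a linear *Support Vector Machine* (SVM) and discarding the features with the smallest absolute weights. Bedo, Sanderson and Kowalczyk [2] observed that heavy regularisation can make this procedure trivial. Their main theorem concerns machines with an unpenalised bias and the loss $\xi^2$ or $\max(0,\xi)^2$. It states that the weight vector divided by $C$ converges to a multiple of the difference of the class centroids. This vector needs no optimisation, and deleting a feature does not change its other coordinates. They also showed by example that the hinge loss behaves differently.

For the hinge loss, Hastie et al. [3] identified the start of the regularisation path. It is the centroid direction for balanced classes and the solution of a quadratic programme otherwise. Carmichael and Marron [4] described this solution as a cropped mean difference and gave an explicit threshold on $C$. The underlying geometry is that of reduced convex hulls [5,6]. Van Rooyen, Menon and Williamson [7] proved convergence in direction to the centroid classifier for all twice differentiable convex potentials. They allow general distributions, but their machines have no free bias, so only the slope of the loss at score zero matters. A free bias can settle on a kink of the loss. For a non-convex loss it can also choose between several minima, or escape to infinity.

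In this paper we treat all of these possibilities. We calculate the limit (Theorem 1), classify losses by the kind of limit they produce (Theorem 2), and find the rate of convergence for each convex loss (Theorem 3). To our knowledge, neither the limit for non-convex losses nor a necessary and sufficient condition for the centroid limit has been given before.

Several ingredients come from elsewhere. The rescaling in Theorem 1 follows the method of asymptotic development by $\Gamma$-convergence [8]. The link between Max-Cut and the longest vector of a zonotope is known; Wang and Pilanci [9] use it, along with max–min problems between zonotopes, for ReLU networks. Maibing and Igel [10] proved that ramp loss minimisation is NP-hard. Our hardness results concern the limit $C\to0$ itself, and hold for whole classes of losses.

The paper is organised as follows. Section 2 calculates and classifies the limits. Section 3 applies the classification to feature elimination and to common losses. Section 4 deals with rates, and Section 5 concludes.

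## 2 Theory

When $C$ is small the weight vector is small, so the bias nearly minimises the risk of a constant predictor. We show that the limit is determined by the one-sided slopes of the loss at such biases.

We use the setting of [2]. The training set is finite and contains $m_y\ge1$ samples with label $y=\pm1$; repeated points are allowed. We write $x_i$ for the image of the $i$-th sample in the feature space $\mathcal H$. Fix $|B|<1$ and put
$$p_y=\frac{1+yB}{2},\qquad \pi_i=\frac1{m_{y_i}},\qquad \phi_y(t)=p_y\,l(1-yt).$$
The regularised risk is
$$R_C[w,b]=\|w\|^2+C\sum_i\pi_i\,\phi_{y_i}(\langle w,x_i\rangle+b). \tag{1}$$

We call a loss $l:\mathbb R\to[0,\infty)$ *admissible* if:

- **(A1)** $l$ is an indefinite integral of a function $l'$ which has finite one-sided limits $l'(\xi\pm)$ at every point;
- **(A2)** $l$ tends to infinity at one end of the real line at least, or $l'$ tends to zero at both ends.

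By (A1), $l$ is locally Lipschitz, with one-sided derivatives $l'(\xi\pm)$. Every convex $l:\mathbb R\to[0,\infty)$ is admissible. All losses below are assumed admissible.

For bounded losses the infimum of (1) need not be attained. We therefore call $(w_C,b_C)_{C>0}$ a family of *near-minimisers* if $R_C[w_C,b_C]\le\inf R_C+o(C^2)$ as $C\to0$. Such families always exist, and they include exact minimisers when those exist.

### 2.1 Centroids and Weighted Centroids

The centroid weight vector is
$$\Delta=\bar x_{+1}-\bar x_{-1}=\sum_i\pi_iy_ix_i .$$
The risk of the constant predictor $b$ is $\rho(b)=\phi_+(b)+\phi_-(b)$. Let $\rho_*=\inf\rho$ and $M=\{b:\rho(b)=\rho_*\}$. The set $M$ is closed, possibly empty, and independent of the data. For $b\in M$ put
$$L_y=p_y\,l'((1-yb)-),\qquad U_y=p_y\,l'((1-yb)+),$$
and let $J_y=J_y(b)$ be the closed interval with these endpoints, in either order. Since $b$ minimises $\rho$,
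$$\rho'(b+)=U_--L_+\ge0,\qquad -\rho'(b-)=U_+-L_-\ge0. \tag{2}$$
We say that class $y$ is *concave* at $b$ if $U_y<L_y$. The bias $b$ is called

- *mixed* if some class is concave at $b$;
- *flat* if it is not mixed and at least one inequality in (2) is an equality;
- *sharp* if it is not mixed and both inequalities are strict.

If class $y$ is concave, then (2) gives $L_{-y}\le U_y<L_y\le U_{-y}$. Thus the other class is not concave, and $J_y\subseteq J_{-y}$. If $b$ is not mixed, then (2) gives $J_+\cap J_-\neq\emptyset$, and we let $\kappa_b$ be the element of this intersection with the least absolute value.

Weights $\alpha_i\in J_{y_i}$ are *balanced* if $\sum_i\pi_iy_i\alpha_i=0$, that is, if they have the same mean in both classes. They define a difference of weighted centroids,
$$v(\alpha)=\sum_i\pi_iy_i\alpha_ix_i .$$
Let $\theta$ be a choice of weights $\theta_i\in J_{y_i}$ for the samples of the concave class, and put
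$$K_b(\theta)=\{v(\alpha):\alpha\text{ is balanced and extends }\theta\}.$$
This is a non-empty polytope. Let $v_b(\theta)$ be its shortest vector. If $b$ is not mixed, then $\theta$ is empty and we also write $K_b$ and $v_b$. Finally, define
$$d=\sup_{b\in M,\ \theta}\|v_b(\theta)\|,\qquad V=\{v_b(\theta):b\in M,\ \|v_b(\theta)\|=d\}, \tag{3}$$
with $d=0$ and $V=\{0\}$ if $M$ is empty.

Constant weights are balanced. At a flat bias they are the only balanced weights: if, say, $L_+=U_-$, then every weight in class $+1$ is at least $L_+$ and every weight in class $-1$ is at most $L_+$. Hence
$$\kappa_b\Delta\in K_b\ \text{ if $b$ is not mixed},\qquad K_b=\{\kappa_b\Delta\}\ \text{ if $b$ is flat}. \tag{4}$$

### 2.2 Formal Results

The first theorem identifies $V$ as the set of possible limits.

**Theorem 1.** *For every admissible loss, every $|B|<1$ and every training set, $d$ is finite, $V$ is non-empty and*
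$$\inf R_C=C\rho_*-\tfrac14C^2d^2+o(C^2).$$
*Every family of near-minimisers satisfies $\rho(b_C)\to\rho_*$ and*
$$\lim_{C\to0^+}\operatorname{dist}(2w_C/C,\,V)=0 .$$
*Conversely, every element of $V$ is the limit of $2w_C/C$ for some family of near-minimisers.*

The proof uses a local model of the risk. For $b\in M$ let $h_y(t)$ be the directional derivative of $\phi_y$ at $b$ in the direction $t$. Then $h_y(t)=\max_{\alpha\in J_y}(-y\alpha t)$, with the maximum replaced by a minimum if class $y$ is concave. Put
$$H_b(u,\beta)=\sum_i\pi_i\,h_{y_i}(\langle u,x_i\rangle+\beta).$$

**Lemma 1.** *Let $b\in M$ and $u\in\mathcal H$.*

*(a) For every $\beta$ there is a $\theta$ with $H_b(u,\beta)\ge-\langle u,v_b(\theta)\rangle$.*

*(b) For every $\theta$ there is a $\beta$ with $H_b(u,\beta)\le\max_{v\in K_b(\theta)}\langle -u,v\rangle$. If $b$ is not mixed, then $\min_\beta H_b(u,\beta)$ equals this maximum.*

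*Proof.* Let $\mathcal L(\alpha,\beta)=-\langle u,v(\alpha)\rangle-\beta\sum_i\pi_iy_i\alpha_i$. Then
$$H_b(u,\beta)=\min_\theta\max_\alpha\mathcal L(\alpha,\beta),$$
where $\alpha$ ranges over all weights $\alpha_i\in J_{y_i}$ extending $\theta$, balanced or not. For (a), take a minimising $\theta$ and balanced weights representing $v_b(\theta)$. For (b), fix $\theta$. Linear programming duality gives $\min_\beta\max_\alpha\mathcal L=\max_{v\in K_b(\theta)}\langle-u,v\rangle$, with the minimum attained. □

*Proof of Theorem 1.* A component of $w$ orthogonal to all the $x_i$ only adds its squared norm to (1). For near-minimisers it is therefore $o(C)$, and we may assume that $\mathcal H$ is finite dimensional. Define $E_C(u,b)=(R_C[Cu,b]-C\rho_*)/C^2$, so that
$$E_C(u,b)=\|u\|^2+\frac{\rho(b)-\rho_*}{C}+\sum_i\pi_i\frac{\phi_{y_i}(b+C\langle u,x_i\rangle)-\phi_{y_i}(b)}{C}. \tag{5}$$

*Upper bound.* Let $v=v_b(\theta)$. As $v$ is the shortest vector of a convex set, $\langle v,v'\rangle\ge\|v\|^2$ for all $v'\in K_b(\theta)$. Lemma 1(b) gives a $\beta$ such that
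$$\lim_{C\to0}E_C(v/2,\,b+C\beta)=\|v\|^2/4+H_b(v/2,\beta)\le-\|v\|^2/4. \tag{6}$$
Taking $u=0$ shows that $\inf E_C\le0$, even if $M$ is empty. Therefore
$$\limsup_{C\to0}\ \inf E_C\le-d^2/4. \tag{7}$$

*Compactness.* Take near-minimisers $(C_ju_j,b_j)$ along any sequence $C_j\to0$. Their risk is at most $C_j\rho_*+o(C_j^2)$. Since $l\ge0$, it follows that $C_ju_j\to0$ and that the loss of each sample stays bounded.

If $l$ tends to infinity at one end, this forces $(b_j)$ to be bounded, because both classes are present. Otherwise $l'$ is bounded on $\mathbb R$. In either case the last term of (5) is $O(\|u_j\|)$. Hence $(u_j)$ is bounded and
$$\rho(b_j)-\rho_*=O(C_j). \tag{8}$$

*Lower bound.* Pass to a subsequence with $u_j\to u$. We claim that, along a further subsequence,
$$\liminf E_{C_j}(u_j,b_j)\ge\|u\|^2-\langle u,v\rangle, \tag{9}$$
where $v=0$ or $v=v_b(\theta)$ for some $b\in M$ and some $\theta$.

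We may assume that $|b_j|\to\infty$ or that $b_j\to b$. In the latter situation $b\in M$ by (8), and we may assume that $\beta_j=(b_j-b)/C_j$ converges in $[-\infty,\infty]$.

*Case $|b_j|\to\infty$.* Here $l'$ tends to zero at both ends. The last term of (5) tends to zero, and (9) holds with $v=0$.

*Case $\beta_j\to\beta\in\mathbb R$.* Here $E_{C_j}(u_j,b_j)\to\|u\|^2+H_b(u,\beta)$, and Lemma 1(a) gives (9).

*Case $\beta_j\to\pm\infty$.* We treat $+\infty$, the other sign being symmetric. By (8),
$$\rho'(b+)=\lim\frac{\rho(b_j)-\rho_*}{C_j\beta_j}=0.$$
The points $b_j$ and $b_j+C_j\langle u_j,x_i\rangle$ approach $b$ from the right. By (A1), the last term of (5) tends to $\sum_i\pi_i\phi_{y_i}'(b+)\langle u,x_i\rangle$. Since $\rho'(b+)=0$, this equals $H_b(u,\beta)$ for any $\beta>\max_i|\langle u,x_i\rangle|$. The middle term of (5) is non-negative, so Lemma 1(a) again gives (9).

Combining (7) and (9), we obtain
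$$\|u-v/2\|^2-\|v\|^2/4\le-d^2/4 .$$
As $\|v\|\le d$, this forces $d=\|v\|<\infty$, $v\in V$ and $u=v/2$. It also gives $E_{C_j}(u_j,b_j)\to-d^2/4$. The sequence $C_j$ was arbitrary, so all but the last assertion follow.

If $d>0$, then (6) provides near-minimisers with any prescribed limit in $V$. If $d=0$, then $V=\{0\}$ and any family will do. □

We now ask when the limit is a multiple of $\Delta$. If no bias is mixed, put $\kappa=\sup_{b\in M}|\kappa_b|$, with $\kappa=0$ for empty $M$. This is finite, since by (A2) either $M$ or $l'$ is bounded. We say that the pair $(l,B)$ has

- *type I* if no bias is mixed, and either $\kappa=0$ or $|\kappa_b|=\kappa$ for some flat $b$;
- *type II* if no bias is mixed and the pair is not of type I;
- *type III* if some bias is mixed.

The type does not depend on the data. In the next theorem, $q,a_1,\dots,a_N$ are arbitrary vectors in $\mathbb R^n$. We write $Z=\{\sum_kt_ka_k:|t_k|\le1\}$ for the zonotope generated by the $a_k$, and $P_Zq$ for the point of $Z$ nearest to $q$. Finding $P_Zq$ is the general least squares problem over a bounded box. Parts (II) and (III) use the linear kernel.

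**Theorem 2.**

**(I)** *For type I, $V\subseteq\{\kappa\Delta,-\kappa\Delta\}$ for every kernel and training set. If $l$ is non-decreasing, then $V=\{\kappa\Delta\}$.*

**(II)** *For type II there are a positive integer $Q$ and constants $\gamma,\lambda,c>0$, depending only on $(l,B)$, with the following property. Let*
$$T\ge c\,(1+\|q\|+N\max\nolimits_k\|a_k\|),\qquad e=(T,q),\qquad z_k=(0,\lambda Na_k).$$
*Put the $4N$ points $\pm z_k$, $e\pm z_k$ in both classes. Add $Q^2N$ copies of $e$ and $QN$ copies of $0$ to class $+1$, and $(Q^2+Q)N$ copies of $0$ to class $-1$. For this training set,*
$$V\subseteq\{\pm\gamma\,(T,\ q-P_Zq)\}.$$

**(III)** *For type III there are a label $y$ and a constant $\gamma>0$, depending only on $(l,B)$, with the following property. Suppose that $\sum_ka_k=0$, that class $y$ consists of $a_1,\dots,a_N$, and that the other class consists of the origin. Then $V$ is $\gamma/N$ times the set of longest vectors of $Z$.*

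Thus the limit has a closed form for type I, while for every other pair $(l,B)$ it solves a general optimisation problem.

*Proof. Case I.* We may assume that $M\neq\emptyset$. By (4), $\|v_b\|\le|\kappa_b|\,\|\Delta\|$ for all $b\in M$, with equality only if $v_b=\kappa_b\Delta$. The definition of type I and (4) give $d=\kappa\|\Delta\|$. Hence every element of $V$ has the form $\kappa_b\Delta$ and has norm $\kappa\|\Delta\|$. If $l$ is non-decreasing, then every $\kappa_b$ is non-negative.

*Case II.* Different biases may compete in (3), so we first isolate those which can attain the supremum.

*Step 1.* Suppose there are distinct $b_j\in M$ with $|\kappa_{b_j}|\to\kappa$. Since $\kappa>0$, they are bounded by (A2). A subsequence converges to some $b\in M$ from one side, say from the right. By (A1), both endpoints of $J_+(b_j)$ tend to $L_+(b)$, and both endpoints of $J_-(b_j)$ tend to $U_-(b)$. Both intervals contain $\kappa_{b_j}$, so $L_+(b)=U_-(b)=\lim\kappa_{b_j}$. Then $b$ is flat and $|\kappa_b|=\kappa$, contrary to type II.

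Consequently $M^*=\{b\in M:|\kappa_b|=\kappa\}$ is finite and non-empty, and its points are sharp. Moreover, there is a $\kappa'\in[0,\kappa)$ with $|\kappa_b|\le\kappa'$ on $M\setminus M^*$.

*Step 2.* Fix $b\in M^*$. We calculate $G_b(u)=\min_\beta H_b(u,\beta)$ on an open cone. Negating both $J_+$ and $J_-$ negates $K_b$ and preserves the strict inequalities (2). We only need $v_b$ up to sign, so we may assume that $\kappa_b=\kappa=\max(L_+,L_-)$.

Put $h=h_++h_-$. Then $h(1)=U_--L_+>0$ and $h(-1)=U_+-L_->0$. Let $W_b=h(1)+h(-1)$ and $S=Q^2+Q+4$, so that each class has $SN$ samples. Write $\tau=\langle u,e\rangle$ and $\zeta_k=\langle u,z_k\rangle$, and consider the open cone $\tau>\max_k|\zeta_k|$. We have
$$S\,H_b(u,\beta)=\psi(\beta)+\frac1N\sum_{k}\sum_{\pm}\big[h(\beta\pm\zeta_k)+h(\tau+\beta\pm\zeta_k)\big], \tag{10}$$
where
$$\psi(\beta)=Q^2h_+(\tau+\beta)+Q\,h_+(\beta)+(Q^2+Q)\,h_-(\beta).$$
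The function $\psi$ is piecewise linear with knots $-\tau$ and $0$. From left to right its slopes are
$$-(Q^2+Q)h(-1),\qquad Q^2(L_--L_+)-Q\,h(-1),\qquad (Q^2+Q)h(1).$$
For large $Q$ all three exceed $4W_b$ in absolute value, and the middle one is negative exactly when $L_+\ge L_-$. The second term of (10) is $4W_b$-Lipschitz in $\beta$. Hence (10) is minimised at $\beta=0$ if $L_+\ge L_-$, and at $\beta=-\tau$ otherwise. Substitution gives, on the cone,
$$G_b(u)=-\gamma_b\langle u,e\rangle+\frac{W_b}{SN}\sum_k|\langle u,z_k\rangle|, \tag{11}$$
where in the two respective situations
$$\gamma_b=\frac{Q^2L_+-2h(1)}{S}\qquad\text{and}\qquad\gamma_b=\frac{Q^2L_--(Q+2)h(-1)}{S}.$$
In both, $\gamma_b\to\kappa$ as $Q\to\infty$. Since $M^*$ is finite, we can fix one $Q$ for which (11) and $\gamma_b>\kappa'$ hold for all $b\in M^*$. Define
$$\gamma=\max_{b\in M^*}\gamma_b,\qquad W=\min\{W_b:b\in M^*,\ \gamma_b=\gamma\},\qquad\lambda=S\gamma/W .$$

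*Step 3.* The right-hand side of (11) equals $\max_{v\in K'_b}\langle-u,v\rangle$, where
$$K'_b=\{(\gamma_bT,\ \gamma_bq-\gamma(W_b/W)z):z\in Z\}.$$
For any non-empty compact convex set $K$, the strictly convex function $\|u\|^2+\max_{v\in K}\langle-u,v\rangle$ is minimised at half the shortest vector of $K$.

Let $v'$ be the shortest vector of $K'_b$. Since $\gamma_be\in K'_b$,
$$\langle v',\gamma_be\rangle\ge\|v'\|^2\ge\gamma_bT\|v'\|.$$
If $c>\lambda$, then $T>\max_k\|z_k\|$, so $v'$ lies in the open cone. Thus $v'/2$ is a local, and hence the global, minimiser of $\|u\|^2+G_b(u)$. By Lemma 1(b), $v_b=v'$.

*Step 4.* We now have $\gamma_bT\le\|v_b\|\le\gamma_b\|e\|$ for $b\in M^*$. Since $\Delta=(Q^2/S)e$, (4) gives $\|v_b\|\le\kappa'\|e\|$ for all other $b\in M$. For large $c$ the ratio $\|e\|/T$ is so close to $1$ that only biases in $M^*$ with $\gamma_b=\gamma$ can attain $d$.

The sets $K'_b$ of these biases are nested. The smallest has $W_b=W$, and its shortest vector is $\gamma(T,q-P_Zq)$. Each larger set has either the same shortest vector or a strictly shorter one. This proves (II).

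*Case III.* Choose a class $y$ which is concave at some bias. The training set has $\Delta=0$.

Suppose that $y$ is not concave at $b\in M$. The other class has just one sample, so every $\theta$ extends to constant weights. Hence $v_b(\theta)=0$.

Suppose that $y$ is concave at $b$. Then $K_b(\theta)$ is the single point $\frac yN\sum_k\theta_ka_k$. Since $\sum_ka_k=0$, these points fill $\frac{|J_y(b)|}{2N}Z$ as $\theta$ varies, where $|J|$ denotes length.

Take $\gamma=\frac12\sup|J_y(b)|$, over the biases at which $y$ is concave. Theorem 1, applied to any instance with $Z\ne\{0\}$, shows that this supremum is finite and attained. Now (III) follows from (3). □

## 3 Applications to Feature Elimination

In this section the kernel is linear, and features are ranked by the absolute values of the coordinates of a limit $v\in V$. The first corollary delimits the centroid approach of [2].

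**Corollary 1.** *The set $V$ contains a multiple of $\Delta$ for every training set if and only if $(l,B)$ has type I. For type I, deleting features never changes the absolute limit weights of the others. For types II and III there is a training set with at most four features on which deleting the lowest ranked feature reverses the order of two others.*

*Proof.* The claims for type I follow from Theorem 2(I).

For type II take $N=1$, $q=(3,2,1)$, $a_1=(2,-1,-4)$ and a sufficiently large $T>3$. As $q\perp a_1$, the limit is proportional to $(T,3,2,1)$. Deleting the last feature gives the training set of Theorem 2(II) for $q=(3,2)$ and $a_1=(2,-1)$. Now $P_Zq=\frac45a_1$, so the limit is proportional to $(T,\frac75,\frac{14}5)$. The order is reversed, and the limit is not a multiple of $\Delta$, which is proportional to $(T,3,2)$.

For type III let the $a_k$ be $\pm(5,8,2)$ and $\pm(3,-2,2)$. The vertices of $Z$ are $\pm4(4,3,2)$ and $\pm4(1,5,0)$. Since $29>26$, the limit is a non-zero multiple of $(4,3,2)$, although $\Delta=0$. After the last feature is deleted the comparison becomes $25<26$, and the limit is proportional to $(1,5)$. □

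The three types also differ in computational cost. In the next statement $(l,B)$ is fixed and the input is a training set with rational coordinates.

**Corollary 2.**

1. *For type I, the limit can be computed up to sign in a linear number of arithmetic operations.*
2. *For type II, suppose that the numbers $L_y,U_y$ are rational at the finitely many biases with $|\kappa_b|=\kappa$. Then deciding whether the limit has just one non-zero weight is P-hard under logarithmic space reductions. For convex $l$ it is P-complete.*
3. *For type III, it is NP-hard to find the set of features with non-zero weight in some element of $V$.*

*Proof.* The first claim follows from Theorem 2(I).

For the second, $\lambda$ is rational, so the training set of Theorem 2(II) can be written down in logarithmic space. Its limit has just one non-zero weight exactly when $q\in Z$. Deciding whether $q\in Z$ is P-hard, by the standard reduction from the circuit value problem to linear inequalities [11], which we recall.

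Give each gate a variable in $[0,1]$. Encode $g=\neg r$ by $g=1-r$, and $g=r\wedge s$ by $g\le r$, $g\le s$ and $g\ge r+s-1$. Fix the inputs and require the output to be $1$. With slack variables in $[0,2]$ and an affine change of variables, feasibility takes the form $q\in Z$.

For convex $l$ a sharp minimiser of $\rho$ is unique. The limit is then given by one convex quadratic programme with rational data, which can be solved exactly in polynomial time [12].

For the third claim, orient the edges of a graph with $N$ vertices, and let $a_k$ be the signed incidence vector of vertex $k$. There is one feature per edge, and $\sum_ka_k=0$. A longest vector of $Z$ is an extreme point, so it equals $\sum_kt_ka_k$ for some $t\in\{\pm1\}^N$. Its non-zero coordinates are the edges cut by $t$, and its squared norm is four times their number. By Theorem 2(III), the features with non-zero weight form a maximum cut. Finding one is NP-hard [13]. □

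The type is easy to determine in practice. Type III requires a mixed bias and, by Step 1 above, type II requires a sharp one. Hence *every continuously differentiable admissible loss, convex or not, has type I for every $B$*. A convex loss has type II exactly when $\rho$ has a sharp minimum and $\kappa\ne0$, and has type I otherwise. Table 1 is obtained by minimising $\rho$ directly.

**Table 1.** Types of common losses, with $\sigma(t)=1/(1+e^{-t})$. For the type I entries, $w_C/C\to\kappa\Delta/2$.

| Loss $l(\xi)$ | Condition | Type | $\kappa$ |
|---|---|---|---|
| $\xi^2$ or $\max(0,\xi)^2$ | all $B$ | I | $1-B^2$ |
| logistic, $\log(1+e^{\xi-1})$ | all $B$ | I | $(1-B^2)/4$ |
| exponential, $e^{\xi-1}$ | all $B$ | I | $\sqrt{1-B^2}/2$ |
| squared sigmoid, $\sigma(\xi-1)^2$ | all $B$ | I | $(1-B^2)^2/8$ |
| sigmoid, $\sigma(\xi-1)$ | $B=0$ | I | $1/8$ |
| sigmoid | $B\neq0$ | I | $0$ |
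| hinge, $\max(0,\xi)$ | $B=0$ | I | $1/2$ |
| hinge | $B\ne0$ | II | $\min(p_+,p_-)$ |
| ramp, $\min(s,\max(0,\xi))$ | $0<s<2$, all $B$ | I | $0$ |
| ramp | $s=2$, all $B$ | III | – |
| ramp | $s>2$ | as for the hinge | as for the hinge |

In the first row $M=\{B\}$, so $b_C\to B$ and $w_C/C\to\frac{1-B^2}{2}\Delta$. This recovers the main theorem of [2], with their $g_0$ normalised to have weight vector $\Delta$.

For the symmetric ramp loss ($s=2$) and $B\ge0$, the bias $b=1$ is optimal. It places class $+1$ on the convex kink and class $-1$ on the concave kink, so it is mixed.

## 4 Rates of Convergence for Convex Losses

Let $l$ be convex. Then (1) has a minimiser, its weight vector $w_C$ is unique, $M$ is non-empty, and no bias is mixed. Fix any $b_0\in M$ and write $v=v_{b_0}$. Let $D=\max_{i,j}\|x_i-x_j\|$. For $r\ge0$ define
$$\omega(r)=\begin{cases}\min\{\rho'((b_0+r)+),\ -\rho'((b_0-r)-)\}&\text{if $b_0$ is flat},\\[2pt] \max\{\rho'((b_0+r)+)-\rho'(b_0+),\ \ \rho'(b_0-)-\rho'((b_0-r)-)\}&\text{if $b_0$ is sharp}.\end{cases}$$
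This function is non-decreasing, is independent of the data, and tends to $\omega(0)=0$ as $r\to0$.

**Theorem 3.** *For every convex loss, every training set and every $C>0$,*
$$\|2w_C/C-v\|\le D\,\omega\big(CD\|v\|/2\big). \tag{12}$$
*In particular $V=\{v\}$. Conversely, if $\kappa_{b_0}\ne0$, there are a training set in $\mathbb R$ and a constant $c>0$ such that $|2w_C/C-v|\ge c\,\omega(cC)$ for all small $C$.*

The excluded case is trivial: if $\kappa_{b_0}=0$, then $v=0$ by (4), and (12) gives $w_C=0$ for all $C$.

*Proof.* Let $(w,b_0+\beta)$ minimise (1). Put $\bar w=2w/C$ and $t_i=\langle w,x_i\rangle+\beta$.

If all $t_i$ are positive, lowering $\beta$ until one of them vanishes does not increase the risk, because $\rho'(b_0+)\ge0$. A symmetric argument applies if all are negative. We may therefore assume that $\min_it_i\le0\le\max_it_i$, which gives $|t_i|\le D\|w\|$.

By optimality there are subgradients $s_i\in\partial\phi_{y_i}(b_0+t_i)$ with
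$$\sum_i\pi_is_i=0,\qquad\bar w=-\sum_i\pi_is_ix_i. \tag{13}$$
Take the functions $h_y$ at $b_0$. Convexity gives $s_it_i\ge h_{y_i}(t_i)$. By (13) and Lemma 1(a),
$$\langle w,v-\bar w\rangle=\langle w,v\rangle+\sum_i\pi_is_it_i\ \ge\ \sum_i\pi_i\big(s_it_i-h_{y_i}(t_i)\big)\ \ge0. \tag{14}$$
Hence $\|\bar w\|\le\|v\|$, and $|t_i|\le r:=CD\|v\|/2$.

We shall use the following fact. If $\sum_i\pi_i\varepsilon_i=0$, then the positive and negative parts of $\varepsilon$ have the same mass, and
$$\Big\|\sum_i\pi_i\varepsilon_ix_i\Big\|\le D\sum_i\pi_i\varepsilon_i^+=D\sum_i\pi_i\varepsilon_i^-. \tag{15}$$
Indeed, the vector on the left is this mass times the difference of two points in the convex hull of the data.

*Case $b_0$ flat.* Here $v=\kappa_{b_0}\Delta$ and $-y\kappa_{b_0}\in\partial\phi_y(b_0)$. Put $\varepsilon_i=s_i+y_i\kappa_{b_0}$. Then $\sum_i\pi_i\varepsilon_i=0$ and $v-\bar w=\sum_i\pi_i\varepsilon_ix_i$. By monotonicity of subgradients,
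$$\varepsilon_i^+\le\phi_{y_i}'((b_0+r)+)+y_i\kappa_{b_0}.$$
Summing gives $\sum_i\pi_i\varepsilon_i^+\le\rho'((b_0+r)+)$. In the same way $\sum_i\pi_i\varepsilon_i^-\le-\rho'((b_0-r)-)$. Now (15) gives (12).

*Case $b_0$ sharp.* Let $\tilde s_i$ be $\phi'_{y_i}(b_0+)$, $s_i$ or $\phi'_{y_i}(b_0-)$, according as $t_i$ is positive, zero or negative. Then $\tilde s_i\in\partial h_{y_i}(t_i)$, and
$$\sum_i\pi_i(s_i-\tilde s_i)^+\le\omega(r),\qquad\sum_i\pi_i(s_i-\tilde s_i)^-\le\omega(r). \tag{16}$$

The weighted sum of the $\tilde s_i$ need not vanish. We correct this by moving all of them in the same direction. By sharpness, $\sum_i\pi_ih_{y_i}(t_i+\delta)$ has a minimiser $\delta$. Hence there are $s_i'\in\partial h_{y_i}(t_i+\delta)$ with $\sum_i\pi_is_i'=0$. We can arrange that either $s'_i\ge\tilde s_i$ for all $i$, or $s'_i\le\tilde s_i$ for all $i$:

- If $\delta\neq0$, this holds automatically by monotonicity.
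- If $\delta=0$, obtain $s'$ by moving all $\tilde s_i$ towards the upper ends of the intervals $\partial h_{y_i}(t_i)$, or all towards the lower ends, until the weighted sum vanishes.

By (16), either the positive or the negative part of $s-s'$ then has mass at most $\omega(r)$. With $v'=-\sum_i\pi_is_i'x_i$, inequality (15) yields
$$\|\bar w-v'\|\le D\,\omega(r).$$

It remains to replace $v'$ by $v$. The weights $-y_is'_i$ lie in $J_{y_i}$ and are balanced, so $v'\in K_{b_0}$ and $\langle v,v'-v\rangle\ge0$. Also, by positive homogeneity of $h_y$ and Lemma 1(a),
$$-\langle w,v'\rangle=\sum_i\pi_is'_i(t_i+\delta)=H_{b_0}(w,\beta+\delta)\ge-\langle w,v\rangle .$$
Thus $\langle\bar w-v,v'-v\rangle\le0$, which implies $\|\bar w-v\|\le\|\bar w-v'\|$. This proves (12). Since (12) holds for each $b_0\in M$, all the vectors $v_{b_0}$ coincide, and $V=\{v\}$.

*Lower bound.* Let class $y$ consist of $Q$ copies of the point $y\in\mathbb R$ and the two points $\pm3$. Balanced weights with common class mean $\bar\alpha\in J_+\cap J_-$ satisfy $v(\alpha)=2\bar\alpha+O(1/Q)$, uniformly in $\alpha$. Since $|\bar\alpha|\ge|\kappa_{b_0}|$, we have $v\ne0$ for large $Q$. By (12), $C|v|/4\le|w|<1/2$ for all small $C$. It now suffices to prove
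$$w(v-\bar w)\ge\frac{2|w|\,\omega(|w|)}{Q+2}. \tag{17}$$

Suppose that $b_0$ is flat. The left side of (17) equals $\sum_i\pi_i\varepsilon_it_i$, and every term is non-negative. One of the points $\pm3$ has $|t|\ge3|w|$. This point occurs in both classes, and its two values $\varepsilon_i$ sum to an element of $\partial\rho(b_0+t)$. That element has absolute value at least $\omega(|w|)$, so (17) follows.

Suppose that $b_0$ is sharp. If $\beta>|w|$, then
$$(Q+2)\sum_i\pi_is_i\ge Q\,\rho'(b_0+)+2\rho'((b_0-1)-).$$
For large $Q$ this is positive, contradicting (13). The case $\beta<-|w|$ is excluded in the same way. Hence $t\ge2|w|$ at one of the points $\pm3$, and $t\le-2|w|$ at the other. Keeping only these four samples in the last sum of (14) gives (17). □

For the two quadratic losses $\omega(r)\le2r$, so the error in (12) is at most $CD^2\|v\|$. The argument in [2] gives $O(\sqrt C)$.

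For the hinge loss take $b_0=1$ if $B\ge0$, and $b_0=-1$ otherwise. Then $\omega(r)=0$ for $r<2$, so $w_C=Cv/2$ exactly whenever $CD\|v\|<4$. This is a threshold of the kind found in [4].

## 5 Discussion and Conclusions

We have calculated the limit $C\to0$ of kernel machines with a free bias for all admissible losses. Its nature is decided by the one-sided slopes of the loss at the best constant predictors. The centroid approach of [2] is valid on all data exactly for type I. This includes every continuously differentiable admissible loss, although for some bounded losses the limit is zero.

It may seem that sufficiently heavy regularisation should make any machine simple, since a dominant quadratic term overcomes bounded negative curvature. A kink, however, looks the same at every scale, and a free bias can move a whole class onto it. For the unbalanced hinge loss this leaves a general box constrained least squares problem in the limit. For the symmetric ramp loss it leaves Max-Cut.

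The hardness results are worst case statements about global minimisers. They do not preclude the centroid from being a good approximation on particular datasets. The rates of Section 4 are proved for convex losses only.
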